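# Distributed Detection in Grid Sensor Networks with Saturated Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ sensors on a periodic square grid that classify an event by belief propagation (BP), with log-messages saturated at a level $B$. The sensor scores are i.i.d. bounded integer vectors that favor the true hypothesis on average and a wrong one with positive probability. We ask how large $B$ must be for every sensor to reach the true hypothesis. For $2\le B\le\sqrt N/20$ we show that the probability of failure lies between $1-\exp(-Ne^{-CB\sqrt{\log B}})$ and $Ne^{-cB\sqrt{\log B}}$. The critical level is therefore of order $\log N/\sqrt{\log\log N}$. This determines the message length that the algorithm needs up to an additive constant. For two hypotheses it is $\log_2\log N-\frac12\log_2\log\log N+O(1)$ bits.

We then show that the same algorithm needs $\Theta(\log N)$ bits on a grid of eight-sensor cliques. On the plain grid, a constant number of bits suffices if the sensors stop reinserting their observations. The grid bounds persist under packet losses after the first $O(\log B)$ rounds, provided each link works infinitely often. Finally, we derive energy budgets for consensus with high probability.

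## 1 Introduction

Belief propagation allows sensors that observe a common event to agree on it without a fusion center. Saligrama, Alanyali and Savas [11] showed that the log-messages then follow a linear recursion. They deduced that the centralized MAP decision is reached on every connected regular network of degree above two whose message matrix is primitive. For links of finite capacity they studied a constant-ratio quantizer and obtained a constant number of bits per message, provided the log-messages are bounded.

The log-messages of BP itself grow exponentially on these networks. A finite quantizer must therefore overflow, and the usual remedy is to saturate at its last level. This raises a question that is separate from rounding error: *how many levels does saturated BP need in order to reach consensus?* We answer it for the square grid, the topology used for the simulations of packet losses and the energy budgets in [11].

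Earlier work falls into two groups. The first studies BP with imperfect messages. Ihler, Fisher and Willsky [7] control message errors by contraction, which is unavailable for the equality potentials of the detection problem. Kudekar, Richardson and Iyengar [9] analyze saturated BP for LDPC codes by density evolution, and find that a large constant level suffices when variable degrees are at least three. Jain, Koehler, Liu and Mossel [8] prove limits on finite message alphabets near the reconstruction threshold. These last two analyses take place on trees. On finite loopy graphs, saturation is known to aggravate the decoding failures caused by trapping sets [3, 10]. We are not aware of earlier matching bounds on the saturation level for a lattice.

The second group replaces BP by another protocol. Zhu and Chen [13] attain the centralized error exponent with one-bit messages, using real-valued internal states and a parameter tuned to $N$. Bušić, Fatès, Mairesse and Marcovici [2] show that Toom's rule [12], which needs a common orientation of the plane, identifies the more likely of two i.i.d. symbols. Our lower bounds are accordingly statements about saturated BP, and not about all protocols.

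The answer comes from two length scales. For about $\log B$ rounds no message saturates, and each sensor averages the data within a distance of order $\sqrt{\log B}$ (Section 3). After that, an isolated island of wrong decisions erodes unless its diameter is of order $B$. A hollow frame of that diameter can survive forever, and it forms when the sensors within distance of order $\sqrt{\log B}$ of it are misled. This involves of order $B\sqrt{\log B}$ sensors. In Section 4 we construct the frame and show that no other mode of failure is more likely, up to a constant in the exponent. Section 5 gives a modified algorithm, Section 6 treats packet losses and Section 7 treats energy.

Our proofs borrow the merging of rectangles from bootstrap percolation [1], and its alternation with erosion from the study of zero-temperature Ising dynamics [4]. Section 5 uses Toom's erosion argument [12] and a hierarchical count in the manner of Gács and Reif [5].

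Under the assumptions of Section 2, the main conclusions are as follows. **(A)** On the grid, saturated BP for $M$ hypotheses needs exactly $(M-1)(\log_2\log N-\frac12\log_2\log\log N)+O(1)$ bits per message. **(B)** On a regular network of higher degree it can need exponentially more. **(C)** On the grid, the growth with $N$ disappears if each sensor drops its own observation after a fixed number of rounds.

## 2 Setup

The sensors form a regular graph $G=(V,E)$ of degree $q+1$, with every link present in both directions. We consider two networks.

- The *grid* is $(\mathbf Z/L\mathbf Z)^2$ with nearest-neighbor links. Here $q=3$ and $N=L^2$.
- The *clustered grid* has eight labelled sensors at each grid position. Each is linked to the other seven, and to the sensors with its own label at the four adjacent positions. Here $q=10$ and $N=8L^2$.

Distance always means the maximum-norm distance between positions. A set is *$\sigma$-separated* if distinct members are at distance at least $\sigma$.

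There are $M\ge2$ hypotheses, labelled so that $H_1$ is true. Sensor $v$ holds a *score* $u(v)\in\mathbf Z^M$, which is its vector of log-likelihoods after quantization, in units of the quantizer step. Sums of scores need no further rounding. We assume throughout:

- **(A1)** The scores are i.i.d., and $|u^i(v)-u^j(v)|\le a$ for all $i,j$, where $a\geq 1$ is an integer.
- **(A2)** $E[u^1(v)-u^j(v)]\ge\mu$ for all $j\ne1$, where $0<\mu\le1$.
- **(A3)** With probability $p>0$ a sensor is *misled*, meaning that $u^2(v)>u^j(v)$ for all $j\ne2$.

For example, binary sensors with error probability $p\in(0,1/2)$ satisfy these assumptions with $a=1$ and $\mu=1-2p$.

The letters $c,C$ denote positive constants that depend only on $M$ and the law of the scores. Their values may change between occurrences.

## 3 Collaborative Framework

Fix an integer $B\ge2$. For $z\in\mathbf Z^M$ define
$$\mathrm{Sat}(z)^i=\max\{z^i-\max_jz^j,\,-B\}.$$
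In terms of probabilities, this normalizes the largest entry of a message to one and rounds entries that are too small up to the lowest quantizer level. *Saturated BP* is the recursion
$$x_k(v,w)=\mathrm{Sat}\Big(u(v)+\sum_{v'\sim v,\ v'\ne w}x_{k-1}(v',v)\Big),\qquad x_0=0,\tag{1}$$
where $x_k(v,w)$ is the message from $v$ to $w$ in round $k$. Without Sat, this is the linear system of [11]. The message alphabet has $(B+1)^M-B^M$ elements, so a message takes $(M-1)\log_2B+O(1)$ bits.

**Definition 3.1 (Consensus)** Sensor $v$ *decides* $H_i$ in round $k$ if the unique largest entry of $u(v)+\sum_{v'\sim v}x_k(v',v)$ has index $i$. The network reaches *correct consensus* if every sensor decides $H_1$ in all sufficiently late rounds.

If the hypotheses have positive priors and distinct observation laws, the centralized MAP estimate is $H_1$ except with probability exponentially small in $N$. Correct consensus and MAP-consensus then differ only on an event of that probability.

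We reduce (1) to a scalar inequality. The *$i$-margin* of a vector is $\Delta^i(z)=z^i-\max_{j\ne i}z^j$. It is superadditive and positively homogeneous. Also $\Delta^i(\mathrm{Sat}(z))=[\Delta^i(z)]_B$, where $[\cdot]_B$ denotes clipping to $[-B,B]$. Hence
$$\Delta^i(x_k(v,w))\ge\Big[\Delta^i(u(v))+\sum_{v'\sim v,\ v'\neq w}\Delta^i(x_{k-1}(v',v))\Big]_B.\tag{2}$$
We always have $\Delta^i(u(v))\ge-a$, and $\Delta^2(u(v))\ge1$ if $v$ is misled. There is exactly one message of $i$-margin $B$. A sensor is *locked on $H_i$* in a round if it sends this message on all its links.

The first rounds are linear. Put $W_k=1+q+\dots+q^{k-1}$. For $B\ge a$ define
$$t=\max\{k:aW_k\le B\},\qquad \sigma=\lceil\sqrt t\,\rceil .$$
Then $W_t\ge B/(a(q+1))$ and $c\log B\le t\le C\log B$.

For $e=(v,w)$ there are $W_k$ non-backtracking paths of length less than $k$ that start at $v$ and do not begin with $e$. By induction on $k\le t$, the message $x_k(e)$ is the sum of the scores at their endpoints, up to a multiple of the all-ones vector. Indeed, the entries of this sum differ by at most $aW_k\le B$, so nothing is clipped. Therefore
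$$\Delta^i(x_t(e))=W_t\,\Delta^i\Big(\sum_{z\in V}\omega_e(z)u(z)\Big),\tag{3}$$
where $\omega_e$ is the law of the endpoint of a path chosen uniformly among the $W_t$ paths. Let $\xi_e\in\mathbf Z^2$ be the sum of the steps of this path, with steps inside a cluster counted as zero.

**Lemma 3.1** *We have $E\|\xi_e\|_2^2\le2t$, and $P(\xi_e\in Z)\le C/t$ for every $\sigma$-separated set $Z\subset\mathbf Z^2$.*

The proof is in the appendix. Call a sensor *$i$-good* if every message it sends in round $t$ has $i$-margin at least $\mu W_t/2$.

**Lemma 3.2** *There are constants $B_0,\kappa,C_1,c_0>0$ with the following property. Let $B\ge B_0$ and $\sigma\le L$, and put $t_1=t+\kappa$, $\rho=C_1\sigma$ and $\epsilon=e^{-c_0t}$.*

*(a) If all sensors within distance $\kappa$ of $v$ are $i$-good, then $v$ is locked on $H_i$ in round $t_1$.*

*(b) If all sensors within distance $\rho$ of $v$ are misled, then $v$ is locked on $H_2$ in round $t_1$.*

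*(c) For any $k$ sensors that are $\sigma$-separated, the probability that none is $1$-good is at most $\epsilon^k$.*

**Proof.** (a) Let $\eta=\mu/(2a(q+1))$ and $\kappa=\lceil\log_2(1/\eta)\rceil$. Good sensors send margins at least $\eta B$, and $\eta B\ge a$ for large $B$. Since $qy-a\ge2y$ for $y\ge a$, inequality (2) shows that in round $t+j$ the sensors within distance $\kappa-j$ of $v$ send margins at least $\min\{B,2^j\eta B\}$. Take $j=\kappa$.

(b) We may assume $\kappa\le\sigma$. Let $e$ leave a sensor within distance $\kappa$ of $v$. By Lemma 3.1 and Chebyshev's inequality, $\omega_e$ gives mass $\theta\le2/(C_1-1)^2$ to sensors that are not misled. Choose an integer $C_1$ for which this is at most $1/(2(a+1))$. By (3), the $2$-margin on $e$ is at least $W_t(1-\theta-a\theta)\ge W_t/2$. Now apply (a).

(c) Suppose that none of $v_1,\dots,v_k$ is $1$-good. Then there are links $e_l$ leaving $v_l$ and indices $j_l\ne1$ with
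$$\sum_{z\in V}\ \sum_{l=1}^k\omega_{e_l}(z)\big(u^1(z)-u^{j_l}(z)\big)<k\mu/2.\tag{4}$$
Fix the links and indices, and put $\Gamma(z)=\sum_l\omega_{e_l}(z)$. The law of $\xi_e$ depends only on the direction of $e$, so there are at most five such laws. For fixed $z$, the lifts to $\mathbf Z^2$ of the position differences $z-v_l$ form a $\sigma$-separated set. Lemma 3.1 thus gives $\Gamma(z)\le C/t$. Since $\sum_z\Gamma(z)=k$, we have $\sum_z\Gamma(z)^2\le Ck/t$.

The terms of the outer sum in (4) are independent and bounded in modulus by $a\Gamma(z)$. Their sum has mean at least $k\mu$. By Hoeffding's inequality [6], the probability of (4) is at most
$$\exp\Big(-\frac{k^2\mu^2}{8a^2\sum_z\Gamma(z)^2}\Big)\le e^{-ckt}.$$
There are at most $((q+1)M)^k$ choices of links and indices, and this factor is absorbed when $B$ is large. □

We will enlarge $B_0$ finitely many times. For $2\le B<B_0$, statement (b) holds with $\rho=t_1=B$. Indeed, by (2), in round $k\le B$ all sensors within distance $B-k$ of $v$ send $2$-margins at least $k$. Thus (b) is available for every $B\ge2$, with
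$$\rho\le\min\{B,\,C\sqrt{\log B}\},\qquad t_1\le C\log B.\tag{5}$$

## 4 Consensus and Convergence

**Theorem 4.1** *Assume (A1)–(A3). For saturated BP on the grid with $2\le B\le L/20$,*
$$1-\exp\big(-Ne^{-CB\sqrt{\log B}}\big)\ \le\ P(\text{no correct consensus})\ \le\ Ne^{-cB\sqrt{\log B}}.\tag{6}$$
*The lower bound holds for the event that some sensor decides $H_2$ in all late rounds. The upper bound holds for the event that some sensor fails to decide $H_1$ in some round after $CB^2$.*

**Corollary 4.1** *Let $B_N=\log N/\sqrt{\log\log N}$. As $N\to\infty$, the probability of correct consensus on the grid tends to zero if $2\le B\le cB_N$. For large $N$ it is at least $1-1/N$ if $CB_N\le B\le L/20$. Hence the least message length with which saturated BP succeeds with probability tending to one is*
$$(M-1)\Big(\log_2\log N-\tfrac12\log_2\log\log N\Big)+O(1)\ \text{ bits}.$$

The corollary follows because $B\sqrt{\log B}$ is increasing, and equals $(\lambda+o(1))\log N$ at $B=\lambda B_N$ for fixed $\lambda>0$. We prove the two bounds of the theorem in turn.

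### 4.1 Erosion and the Upper Bound

For $B<B_0$ the upper bound exceeds one if $c$ is small, so let $B\ge B_0$. In this subsection "locked" means locked on $H_1$. When convenient we extend all data periodically to $\mathbf Z^2$.

Define the *deficit* $\delta_k(e)=B-\Delta^1(x_k(e))\in[0,2B]$. By (2), $\delta_{k+1}\le\Psi_a(\delta_k)$, where
$$\Psi_a(\delta)(v,w)=\min\Big\{2B,\ \Big(\sum_{v'\sim v,\ v'\neq w}\delta(v',v)-2B+a\Big)_+\Big\}.\tag{7}$$
For any deficit configuration, call a site locked if all its outgoing deficits vanish. The map $\Psi_a$ is monotone. It is also local: the values of $\Psi_a^k(\delta)$ on the links leaving $v$ depend only on links leaving sites within distance $k$ of $v$.

The sides of a rectangle $R\subset\mathbf Z^2$ are measured in sites, and $R^+$ denotes $R$ enlarged by one site on every side. Put $n=\lfloor B/(4a)\rfloor$.

**Lemma 4.1 (Erosion)** *Consider a family of rectangles with sides at most $n$ and mutual distances at least $4$. Suppose that $\delta_{k+1}\le\Psi_a(\delta_k)$ for $k\geq 0$, and that all sites outside the rectangles are locked at time $0$.*

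*(a) A site that lies in no $R^+$ is locked at all times.*

*(b) If $R$ has longest side $b$, all sites of $R^+$ are locked from time $(b+3)^2$ on.*

**Proof.** (a) We construct $\bar\delta\ge\delta_0$ with $\Psi_a(\bar\delta)\le\bar\delta$. Put $\bar\delta=2B$ on the links leaving sites of a rectangle. Along each side of a rectangle lies a row $v_1,\dots,v_l$ of outside neighbors, where $l$ is the length of that side. On the links leaving $v_j$ put
$$\bar\delta=\begin{cases}ja&\text{forward along the row},\\(l+1-j)a&\text{backward along the row},\\la&\text{away from the rectangle},\\0&\text{toward the rectangle}.\end{cases}$$
Put $\bar\delta=0$ elsewhere.

Since the rectangles are separated, the inputs of $v_j$ are $(j-1)a$ and $(l-j)a$ along the row, $2B$ from the rectangle, and $0$ from the opposite side. Substitution in (7) gives the four listed values, because $la\le B/4$. Any other site outside the rectangles has all inputs at most $B/4$, so (7) gives it zero outputs. By monotonicity, $\delta_k\le\bar\delta$ for all $k$.

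(b) Let $R^+$ have $l'$ rows of length $l$. By (a), all deficits entering $R^+$ vanish at all times.

Suppose that from time $k_0$ on, the deficits entering some row from below vanish. The input from above is at most $2B$, so by (7) the rightward deficit grows by at most $a$ at each site of this row. Thus the rightward deficit leaving the $j$th site is at most $ja$ from time $k_0+j$ on. Likewise the leftward one is at most $(l+1-j)a$ from time $k_0+l+1-j$ on. From time $k_0+l+1$ on, every upward deficit leaving the row is therefore at most $((l-1)a-2B+a)_+=0$.

Starting from the bottom row, we find that all upward deficits in $R^+$ vanish from time $l'(l+1)\le(b+3)^2$ on. The other three directions follow by symmetry. □

To apply the lemma we use the following *merging procedure*. Given finitely many rectangles, repeatedly replace two at distance at most $3$ by the smallest rectangle containing both.

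If a rectangle projects to the integer interval $[x,y]$ on an axis, call $[x,y+2]$ its *shadow* on that axis. When two rectangles merge, the new shadow is the union of the two old ones. Hence the shadow of any rectangle formed is the union of the shadows of the original rectangles from which it was formed.

Choose a maximal $\sigma$-separated set of sensors that are not $1$-good, and call its members *seeds*. By Lemma 3.2(c),
$$P(k\text{ given distinct sensors are all seeds})\le\epsilon^k.\tag{8}$$
By Lemma 3.2(a) and $\kappa\le\sigma$, every sensor that is unlocked in round $t_1$ lies in a square of radius $2\sigma$ centered at a seed.

The number $\epsilon$ may be a very small negative power of $B$. In that case (8) cannot pay for the position of every seed in a region of diameter $B$. We therefore first let the small groups of seeds erode.

Since $t\geq c\log B$, we can fix an integer $K$, independent of $B$, with $(3n)^{2/K}\le\epsilon^{-1/4}$. Put $T=(5K\sigma)^2$ and $t_2=t_1+T$, so that $t_2\le C\log B$. After enlarging $B_0$ we have
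$$\sigma\ge3,\qquad 3T\le n,\qquad (3n)^{2/K}\le\epsilon^{-1/4},\qquad 2(6T)^2\le\epsilon^{-1/4}.\tag{9}$$
Call a rectangle *heavy* if its sides are at most $3T$, it contains $k\ge K$ seeds, and both its shadows have length at most $6\sigma k$.

**Lemma 4.2** *Every sensor that is unlocked in round $t_2$ lies in a heavy rectangle.*

**Proof.** Let $v$ be such a sensor. Take the squares around seeds that come within distance $T$ of $v$, and merge them. The enlarged final rectangles have sides at most $2T+8\sigma+3\le3T\le n$.

Start $\Psi_a$ from deficit $2B$ on the links leaving sites of the final rectangles and $0$ elsewhere. By locality and monotonicity, $v$ is unlocked in this system at time $T$. By Lemma 4.1, $v\in R^+$ for a final rectangle $R$ whose longest side $b$ satisfies $b+3>5K\sigma$.

Each square has shadows of length $4\sigma+3\le5\sigma$. If $R$ was formed from $k$ squares, then $b+2\le5\sigma k$, which forces $k\ge K$. The shadows of $R^+$ have length at most $5\sigma k+2\le6\sigma k$. So $R^+$ is heavy. □

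**Proof of the upper bound.** Apply the merging procedure, in some fixed order, to all heavy rectangles of the periodic grid. Stop if a side longer than $n$ appears. Since $n\le L/80$, no rectangle wraps around the grid. Let $\Omega$ be the event that no such side appears.

On $\Omega$, Lemmas 4.2 and 4.1 show that all sensors are locked from round $t_2+(n+3)^2\le CB^2$ on. They then decide $H_1$, since $4B>a$.

Suppose that $\Omega$ fails. The first oversized rectangle has sides at most $2n+2\le3n$. One of its shadows is longer than $n$ and is a union of shadows of heavy rectangles inside it. Take a minimal subfamily with the same union and order it from left to right. The odd-numbered shadows are pairwise disjoint, as are the even-numbered ones. One of these two classes has total length at least $n/2$.

The heavy rectangles of that class are disjoint. Consequently some square of side $3n$ contains $k\ge n/(12\sigma)$ distinct seeds, divided into groups that each have at least $K$ members and diameter less than $3T$.

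We count such configurations by listing the seeds group after group. There are $N$ choices of square and at most $2^k$ choices of group sizes. There are at most $k/K$ groups, and the first seed of each has $(3n)^2$ possible positions. Every other seed has at most $(6T)^2$. By (8) and (9),
$$P(\Omega^c)\le N\sum_{k\ge n/(12\sigma)}\big(2(3n)^{2/K}(6T)^2\epsilon\big)^k\le2N\epsilon^{\,n/(24\sigma)}.$$
Since $\epsilon=e^{-c_0t}$ and $nt/\sigma\ge cB\sqrt{\log B}$, the bound follows. □

### 4.2 Trapping Sets and the Lower Bound

A solid square of side of order $B$ would require of order $B^2$ misled sensors. We need a stable set with only $O(B)$ sites, and use a frame of thickness three with reinforced corners.

Let $B\ge2$, $r=\lceil2\sqrt B\rceil$ and $\ell=4B+4r$. Note that $\ell\le12B$. The frame $F\subset[1,\ell]^2$ is symmetric under reflection in both midlines of this square. In the quadrant $Q=[1,\ell/2]^2$ it is given by
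$$F\cap Q=\{(i,j)\in Q:\min(i,j)\le3\}\ \cup\ [1,2r]^2 .$$

**Lemma 4.3 (Trapping)** *Suppose that all sensors of $F$ are misled and are locked on $H_2$ in some round. Then they all decide $H_2$ in every later round, whatever messages enter $F$ from outside.*

**Proof.** Define the *strength* of a message $x$ as $B+\Delta^2(x)\in[0,2B]$. Call strength $2B$ *full* and any smaller strength *weak*. By (2), a site of $F$ turns three inputs of strengths $g_1,g_2,g_3$ into an output of strength at least
$$\min\{2B,\ g_1+g_2+g_3-2B+1\}.\tag{10}$$
In particular, two full inputs give a full output. We will assign lower bounds $\bar g$ to the strengths on links ending in $F$, and show that (10) preserves them.

*Construction.* For $i,j\geq 0$ put
$$\gamma(i,j)=\binom{i+j}{i}-1,\qquad \Lambda=\{(i,j):i,j\ge1,\ \gamma(i,j)<2B\}.$$
The function $\gamma$ vanishes on the axes and is nondecreasing in each variable. Pascal's rule gives
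$$\gamma(i,j)=\gamma(i-1,j)+\gamma(i,j-1)+1.\tag{11}$$
We have $\gamma(1,j)=j$ and $\gamma(2,r)\ge r^2/2\ge2B$. So every $(i,j)\in\Lambda$ has both coordinates below $2B$, and satisfies
$$\min(i,j)=1\quad\text{or}\quad\max(i,j)\le r-1.\tag{12}$$

We define two kinds of *soft* sites in $F\cap Q$, and reflect them into the other quadrants.

- An *outer* soft site is a site $(i,j)\in\Lambda$. Its value is $\gamma(i,j)$, and its *parents* are its left and lower neighbors.
- An *inner* soft site is a site $(2r+1-i,\,2r+1-j)\in[4,2r]^2$ with $(i,j)\in\Lambda$. Its value is $\gamma(i,j)$, and its parents are its right and upper neighbors.

For a link $(w,v)$ with $v\in F$, let $\bar g(w,v)=0$ if $w\notin F$. Let $\bar g(w,v)$ be the value of $w$ if $w$ is soft and $v$ is not a parent of $w$. In all other cases let $\bar g(w,v)=2B$.

*Weak inputs.* No weak link crosses a midline, so a weak input to $v\in F\cap Q$ comes from one of two kinds of source.

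- An *outer source* is an outer soft site or a site with a zero coordinate. Its weak links point right or up.
- An *inner source* is an inner soft site or a site of $Q\setminus F$. Its weak links point left or down.

By (12), an outer source has smaller coordinate at most $1$ or larger coordinate at most $r-1$. An inner source has smaller coordinate at least $4$ and larger coordinate at least $r+2$. The two kinds are thus at distance at least $3$ and have no common neighbor. It follows that $v$ has at most two weak inputs. A soft site has exactly two, coming from its parents.

*Invariance.* If $v$ has at most one weak input, all its outputs are full by (10).

Suppose that $v=(i,j)$ has two weak inputs from outer sources. They come from the left and from below, with strengths $\gamma(i-1,j)$ and $\gamma(i,j-1)$. The leftward and downward outputs each use two full inputs, so they are full. By (10) and (11), the other two outputs have strength at least $\min\{2B,\gamma(i,j)\}$. This is the required bound, whether or not $v$ is soft.

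Suppose finally that $v$ has two weak inputs from inner sources. Its right and upper neighbors both have all coordinates at least $4$, so $v\in[4,2r]^2$. The previous argument then applies in the reflected coordinates.

The bounds $\bar g$ hold in the round in which $F$ is locked, so they hold forever. Every site of $F$ then has two full inputs, and its decision vector has $2$-margin at least $1+2B-2B>0$. □

**Proof of the lower bound.** By (5), the number of sites within distance $\rho$ of $F$ is at most
$$4(\ell+2\rho)(3+2\rho)+4(2r+2\rho)^2\le CB\sqrt{\log B}.$$
With probability at least $p^{CB\sqrt{\log B}}$ they are all misled. In that case Lemmas 3.2(b) and 4.3 show that the sensors of $F$ decide $H_2$ in all late rounds.

These sites fit in a square of side $20B$, and the grid contains at least $N/(40B)^2$ disjoint such squares. The corresponding events are independent, and the factor $(40B)^{-2}$ can be absorbed in the exponent. This completes the proof of Theorem 4.1. □

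### 4.3 Clustered Grids

With exact messages, regularity and primitivity guarantee MAP-consensus [11]. With saturation, the local structure of a regular network can change the message length exponentially.

**Theorem 4.2** *Assume (A1)–(A3), and consider saturated BP on the clustered grid as $N\to\infty$. The probability of correct consensus tends to zero if $2\le B\le N^c$, and to one if $B=\lceil N^C\rceil$. Thus $\Theta(\log N)$ bits per message are necessary and sufficient.*

**Proof.** Suppose that the sensors of one cluster are misled and that all its internal messages have $2$-margin $B$. An internal message is computed from six internal and four external inputs. Since $1+6B-4B\ge B$, the internal messages never change. The eight sensors decide $H_2$ forever, because $1+7B-4B>0$.

By Lemma 3.2(b), this occurs if the $8(2\rho+1)^2\le C\log B$ sensors around the cluster are misled. That event has probability at least $B^{-C}$, and there are at least $cN/\log B$ disjoint places for it. This proves the first claim.

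For the second claim, choose $C$ so that $N\epsilon\to0$. By Lemma 3.2(c) with $k=1$, all sensors are $1$-good with probability tending to one. They are then locked on $H_1$ in round $t_1$, and they remain locked by (2). □

## 5 A Modified BP Algorithm

The frame of Lemma 4.3 is maintained by the term $+1$ in (10), that is, by misled sensors that reinsert their observations in every round. The normalized algorithm of [11] uses the observations only as an initial condition. In a similar spirit, define *modified BP* by omitting $u(v)$ from (1) in all rounds $k>t$. For fixed $B$ a sensor needs only finitely many states. It needs no identifier, orientation or knowledge of $N$.

**Theorem 5.1** *Assume (A1)–(A3). There is a constant $B_1$ such that, for each fixed $B\ge B_1$ and all large $L$, modified BP on the grid reaches correct consensus with probability at least $1-\exp(-L^{0.3})$.*

**Proof.** Lemma 3.2(a) and (c) remain valid, so we may use the seeds of Section 4.1. Count time from round $t_1$. The deficits are dominated by the iterates of $\Psi_0$, started from $2B$ on the links leaving sites of the squares around seeds and $0$ elsewhere. Let $D_k\subset\mathbf Z^2$ be the set of unlocked sites after $k$ iterations.

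Under $\Psi_0$, an unlocked set contained in $[1,l]^2$ disappears within $2l-1$ steps. Indeed, a site outside the square has at most one neighbor inside, so it stays locked. Two zero inputs give a zero output. By induction on $i+j$, the rightward and upward deficits leaving $(i,j)$ therefore vanish from time $i+j-1$ on. The other two directions are symmetric.

Put $T_j=2\sigma\cdot10^j$. We claim that $v\in D_{T_j}$ implies the existence of $2^j$ distinct seeds within distance $2T_j$ of $v$. Moreover, this set of seeds belongs to a deterministic family of at most $w_j$ sets, where
$$w_0=(4T_0+1)^2,\qquad w_{j+1}=(19T_j)^4w_j^2.$$

For $j=0$ the claim follows from locality. Let $v\in D_{T_{j+1}}$, and consider the sites of $D_{T_j}$ within distance $9T_j$ of $v$. If they fit in a square of side $4T_j+1$, then on their own they would disappear within $8T_j+1\le9T_j$ steps. By locality this contradicts $v\in D_{T_{j+1}}$. So two of them are more than $4T_j$ apart. Their sets of seeds are disjoint and lie within distance $11T_j\le2T_{j+1}$ of $v$. This proves the claim.

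The recursion gives
$$2^{-j}\log w_j\le\log w_0+\sum_{i\ge0}2^{1-i}\log(19T_i)\le6\log\sigma+C.$$
If $4T_j<L$, the $2^j$ seeds are distinct sensors of the periodic grid. Since $\sigma^6\epsilon\to0$ as $B\to\infty$, inequality (8) gives, for $B\ge B_1$,
$$P(v\in D_{T_j})\le(C\sigma^6\epsilon)^{2^j}\le e^{-2^j}.\tag{13}$$

Let $J$ be the largest index with $4T_J<L$. Then $2^J\ge(L/(80\sigma))^{\log_{10}2}$, and $\log_{10}2>0.301$. The event $\Omega'=\{D_{T_J}=\emptyset\}$ thus has probability at least $1-Ne^{-2^J}\ge1-\exp(-L^{0.3})$ for large $L$. On this event all sensors stay locked on $H_1$. □

## 6 Robustness Issues

We return to saturated BP and allow packet losses. When a packet is lost, the receiver reuses the last message it obtained on that link. Thus $x_k(e)$ is given by (1) if $e$ works in round $k$, and $x_k(e)=x_{k-1}(e)$ otherwise.

**Theorem 6.1** *In the setting of Theorem 4.1, suppose that no packet is lost in the first $C\log B$ rounds and that every link works infinitely often. Then (6) holds, even if the later losses are chosen with knowledge of all observations.*

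**Proof.** Choose $C$ so that the loss-free period includes round $t_1$, and also round $t_2$ when $B\ge B_0$.

The bounds $\bar g$ of Lemma 4.3 are preserved both when a link is updated and when it keeps its old value. The lower bound is therefore unchanged.

The same is true of the bounds $\bar\delta$ in Lemma 4.1(a). Each step in the proof of Lemma 4.1(b) shows that an output obeys a bound once its inputs permanently obey theirs. With losses, the output obeys that bound from the next successful transmission on. There are finitely many steps, so on $\Omega$ all sensors are eventually locked on $H_1$. □

At the critical level, only the first $O(\log\log N)$ rounds need to be protected, for instance by retransmission.

## 7 Energy Budgets

As in [11], we charge $E_bd_0^\alpha$ for each bit sent between adjacent sensors, where $d_0$ is the grid spacing and $\alpha$ is the attenuation exponent. We assume loss-free links, and let a sensor transmit on a link only when its message changes.

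**Theorem 7.1** *Assume (A1)–(A3), and consider the grid with $N$ large.*

*(a) For saturated BP with $B=\lceil CB_N\rceil$, correct consensus holds on an event of probability at least $1-1/N$. Conditionally on this event, each sensor sends $O((\log\log N)^2)$ bits in expectation over all rounds.*

*(b) For modified BP with fixed $B\ge B_1$, the same holds with $O(1)$ bits.*

**Proof.** (a) Use the event $\Omega$ of Section 4.1. On $\Omega$, a sensor $v$ sends nothing after round $t_2$ unless it lies in $R^+$ for a final rectangle $R$. In that case it transmits for at most $(n+3)^2$ further rounds.

This exception requires $K$ seeds within distance $n$ of $v$, at mutual distances less than $3T$. By (8) and (9), its probability is at most
$$(3n)^2\big((6T)^2\epsilon\big)^K\le\epsilon^{K/2}\le(3n)^{-4}.$$
So $v$ sends $O(t_2)=O(\log B)$ messages in expectation, each of $O(\log B)$ bits.

(b) Use the event $\Omega'$ of Section 5, on which nothing is sent after time $T_J$. A constant number of rounds precede time $T_0$. For $j<J$, a transmission by $v$ at a time in $(T_j,T_{j+1}]$ requires a site of $D_{T_j}$ within distance $9T_j$ of $v$. By (13), the expected number of such transmissions per link is at most $\sum_j9T_j(19T_j)^2e^{-2^j}$. This sum is finite and does not depend on $N$.

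In both cases, conditioning multiplies the bound by at most two. □

| Scheme | Energy per node, in units of $E_bd_0^\alpha$ |
|---|---|
| BP on the grid [11] | $O(N\log N)$ |
| Hierarchical BP, unknown cluster-head locations [11] | $O(\log N)$ |
| Hierarchical BP, known cluster-head locations [11] | $O(1)$ |
| Saturated BP, no hierarchy | $O((\log\log N)^2)$ |
| Modified BP, no hierarchy | $O(1)$ |

Table 1: Energy scaling. The schemes of [11] aim at the MAP decision for each realization. The last two rows concern consensus with high probability, in the sense of Theorem 7.1.

## 8 Conclusion

For bounded i.i.d. scores that can mislead a sensor, saturated BP on the periodic square grid needs a saturation level of order $\log N/\sqrt{\log\log N}$. Below this order, thin frames of misled sensors hold a wrong decision forever. Above it, all wrong islands erode with high probability. Clusters of eight sensors raise the required level to a power of $N$, while dropping the observations after the linear phase lowers it to a constant on the plain grid. We have not determined whether the critical level is asymptotic to a constant multiple of $\log N/\sqrt{\log\log N}$, nor how it changes when packets are lost during the first $O(\log B)$ rounds.

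## 9 Appendix

**Proof of Lemma 3.1.** The path has length $m\in\{0,\dots,t-1\}$ with probability $q^m/W_t$. Given $m$, it is a non-backtracking random walk. Let $X_1,\dots,X_m\in\mathbf Z^2$ be its steps.

*Second moment.* The steps along all $q+1$ links at a sensor sum to zero, and the forbidden step is $-X_i$. So the conditional mean of $X_{i+1}$ given the past is $X_i/q$. It follows that $E[X_i\cdot X_j]\le q^{-|i-j|}$. Since $q\ge3$,
$$E\big[\|\xi_e\|_2^2\mid m\big]\le m\Big(1+\frac2{q-1}\Big)\le2t.$$

*Separated sets.* We may assume that $t$ is large. The event $m<t/2$ has probability at most $e^{-ct}$, so fix $m\ge t/2$.

Each step is of one of three types: horizontal, vertical, or inside a cluster. Divide the steps into consecutive blocks of four. Call a block *free* if its types are horizontal, vertical, horizontal, vertical. Given the past, a block is free with probability at least $q^{-4}$. By comparison with a binomial variable, there are at least $k=\lceil ct\rceil$ free blocks except with probability $e^{-c't}$, for some constant $c'>0$.

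Condition on the types of all steps, and on all steps other than the middle two of each of the first $k$ free blocks. Each of these $2k$ steps is preceded and followed by a step of another type. Reversing it therefore preserves the non-backtracking property and the sequence of types. Since the path is uniform, the $2k$ signs are independent and uniform.

Thus $\xi_e$ is conditionally a fixed vector $z_0$ plus a vector whose coordinates are independent sums of $k$ random signs. The standard bound on binomial probabilities shows that it equals $z$ with conditional probability at most
$$\frac Ck\exp\Big(-\frac{\|z-z_0\|_2^2}{Ck}\Big).$$
A $\sigma$-separated set has at most one point in each cell of a partition of $\mathbf Z^2$ into squares of side $\sigma$. Since $k$ is of order $\sigma^2$, the sum of this bound over such a set is at most $C/t$. The excluded events also have probability at most $C/t$. □
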